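# A SHORT PROOF OF LOCAL AND SUPERLINEAR CONVERGENCE FOR THE STRUCTURED BROYDEN FAMILY WITH BOUNDED PARAMETERS

Claude

*Autonomous unpublished manuscript*

**Abstract** Structured quasi-Newton methods compute one part of the Hessian matrix and approximate the rest. Yabe and Yamaki (1996) proved that the structured Broyden family with unit steps converges q-linearly and q-superlinearly for every bounded sequence of parameters, of either sign. The theorem requires a positive definite Hessian at the minimizer, Hölder-type bounds on the Hessian, its computed part and the secant error, and a sufficiently accurate initial point and symmetric initial matrix. We give a short, self-contained proof under these assumptions. The secant condition controls the new matrix along the step, and on the orthogonal complement of the step the whole update is of second order. It follows from one decreasing potential that the ratios of successive errors are square summable, with a sum as small as we please. This gives both convergence statements. We also recover the applications to nonlinear least squares and equality constrained minimization.

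## 1. Introduction

We study the problem

$$\min_{x\in R^n} f(x) \tag{1.1}$$

near a local minimizer $x_*$. The function $f$ is twice continuously differentiable, and its Hessian is a sum of symmetric matrices

$$\nabla^2 f(x)=C(x)+G(x), \tag{1.2}$$

of which only $C(x)$ is cheap to evaluate. A structured quasi-Newton method keeps $C(x_k)$ in the Newton equation and replaces $G(x_k)$ by a symmetric matrix $A_k$:

$$B_k=C(x_k)+A_k,\qquad B_ks_k=-\nabla f(x_k),\qquad x_{k+1}=x_k+s_k. \tag{1.3}$$

It then forms a vector $y_k^\sharp\approx G(x_*)s_k$ and chooses $A_{k+1}$ to satisfy the secant condition $A_{k+1}s_k=y_k^\sharp$. The standard examples are nonlinear least squares, where $C$ is the Gauss–Newton matrix, and sequential quadratic programming (SQP), where $C$ comes from the penalty term of an augmented Lagrangian.

The local theory goes back to the bounded deterioration estimates of Broyden, Dennis and Moré [2] and to the characterization of superlinear convergence by Dennis and Moré [4]. Dennis and Walker [5] analyzed the structured DFP update, and Dennis, Martinez and Tapia [6] the structured BFGS update. The convex Broyden class was treated by Griewank and Toint [8] for partitioned updates and by Engels and Martinez [7] for structured ones. Stachurski [13] allowed arbitrary bounded parameters in the unstructured case, and Yabe and Yamaki [15] extended his argument to the structured family. More recently, Rodomanov and Nesterov [12] and Jin and Mokhtari [9] obtained explicit rates for the unstructured convex class.

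The proof in [15] has four stages. It estimates the DFP update, splitting a remainder into four matrices. It then estimates the difference between a general member of the family and the DFP update. An induction on four groups of inequalities gives linear convergence. Finally, the Dennis–Moré condition is verified. The analysis in [9] likewise begins with separate estimates for DFP and BFGS.

We prove the theorem of [15] from two short lemmas and no outside convergence result. We never expand the new error matrix, and we use no reference update. In an orthonormal basis that begins with the direction of the step, the first row and column of the new error are given by the secant condition. The remaining block changes only to second order, because the correction consists of outer products of vectors whose components orthogonal to the step are small. This treats all members of the family at once and leads directly to

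$$\sum_{k}\frac{\|x_{k+1}-x_*\|^2}{\|x_k-x_*\|^2}\le\nu^2 \tag{1.4}$$

for any prescribed $\nu\in(0,1)$, under the assumptions of Section 3 and for sufficiently accurate initial data. Each term is at most $\nu^2$, which is linear convergence. The terms tend to zero, which is superlinear convergence.

Several ingredients are known. The weighted Frobenius norm and its decrease under a projection come from [2, 4] and are also used in [9, 15]. The error is measured on the approximated part of the Hessian in [5], and Lemma 1 below is a quantitative form of the calculation in [4]. The idea of absorbing a quadratic term into the decrease is Stachurski's; in [13, 15] it is applied to the difference from DFP. An [1] works with squared secant errors for BFGS, using the trace and determinant potential of Byrd and Nocedal [3]. Potentials that add a measure of the distance from the solution to a matrix error appear in [10, 11]. Our contribution is the treatment of the update in Lemma 2 and the short proof that results.

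Section 2 defines the family, Section 3 contains the assumptions and the two lemmas, and Section 4 completes the proof. Section 5, which the main proof does not need, treats the two examples.

We write $\|\cdot\|$ for the $l_2$ norm of a vector or matrix and $\|\cdot\|_F$ for the Frobenius norm, and we put $\|Q\|_{F,M}=\|M^{-1}QM^{-1}\|_F$.

## 2. Structured Broyden Family

Put

$$B_k^\sharp=C(x_{k+1})+A_k,\qquad z_k=C(x_{k+1})s_k+y_k^\sharp,\qquad v_k=\frac{z_k}{s_k^Tz_k}-\frac{B_k^\sharp s_k}{s_k^TB_k^\sharp s_k}. \tag{2.1}$$

The structured Broyden family [7, 15] with real parameter $\phi_k$ is

$$A_{k+1}=A_k-\frac{B_k^\sharp s_ks_k^TB_k^\sharp}{s_k^TB_k^\sharp s_k}+\frac{z_kz_k^T}{s_k^Tz_k}+\phi_k(s_k^TB_k^\sharp s_k)v_kv_k^T. \tag{2.2}$$

The values $\phi_k=0$ and $\phi_k=1$ give the structured BFGS and DFP updates, and the values between them form the convex class.

As usual, $A_0$ is symmetric, and hence so is every $A_k$. (Symmetry is tacit in [15], where it is needed for formula (2.4).) The iteration stops if $x_k=x_*$, and statements about steps refer to the steps actually taken. We write

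$$q_k=\frac{\|x_{k+1}-x_*\|}{\|x_k-x_*\|},\qquad \sigma_k=\max(\|x_k-x_*\|,\ \|x_{k+1}-x_*\|).$$

## 3. Basic Preliminaries

Let $D$ be an open convex neighborhood of $x_*$, and let $\xi,p,\zeta,\bar\phi$ be positive constants. We make the following assumptions.

**(A1)** For all $x\in D$,

$$\|\nabla^2f(x)-\nabla^2f(x_*)\|\le\xi\|x-x_*\|^p, \tag{3.1}$$

$$\|C(x)-C(x_*)\|\le\xi\|x-x_*\|^p. \tag{3.2}$$

**(A2)** The matrix $\nabla^2f(x_*)$ is positive definite.

**(A3)** $\|y_k^\sharp-G(x_*)s_k\|\le\zeta\sigma_k^p\|s_k\|$ whenever $x_k,x_{k+1}\in D$.

**(A4)** $|\phi_k|\le\bar\phi$ for all $k$.

These are the hypotheses of Theorems 1 and 2 in [15], except that we need the Hölder condition on $C$ only at $x_*$.

Let $M=\nabla^2f(x_*)^{1/2}$ and take $M(x-x_*)$ as the new variable. Then $s_k$ is multiplied by $M$, the vectors $\nabla f,y_k^\sharp,z_k,v_k$ are multiplied by $M^{-1}$, and each matrix $Q$ above becomes $M^{-1}QM^{-1}$. Formulas (1.3), (2.1) and (2.2) keep their form, and the assumptions hold with new $\xi$ and $\zeta$. The norm $\|\cdot\|_{F,M}$ becomes $\|\cdot\|_F$, and each $q_k$ changes by a factor of at most $\|M\|\|M^{-1}\|$. In the rest of this section we use these variables, so that

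$$x_*=0,\qquad \nabla^2 f(0)=C(0)+G(0)=I. \tag{3.3}$$

Since $\nabla f(x)-x=\int_0^1(\nabla^2f(\tau x)-I)x\,d\tau$, there is a constant $K>0$ such that, for $x,x_k,x_{k+1}\in D$,

$$\|\nabla f(x)-x\|\le K\|x\|^{1+p},\quad \|C(x)-C(0)\|_F\le K\|x\|^p,\quad \|y_k^\sharp-G(0)s_k\|\le K\sigma_k^p\|s_k\|. \tag{3.4}$$

Define

$$E_k=A_k-G(0),\qquad t_k=K\|x_k\|^p,\qquad V_k=\|E_k\|_F^2+4t_k^2,$$

and, when $s_k\ne0$,

$$\theta_k=\frac{\|E_ks_k\|}{\|s_k\|},\qquad \omega_k=\max(\theta_k,t_k)\le\sqrt{V_k}.$$

By (3.3),

$$C(x)+A_k-I=E_k+(C(x)-C(0)). \tag{3.5}$$

The first lemma concerns the step.

**Lemma 1** *Assume* (A1)–(A3) *and* (3.3). *If $0\ne x_k\in D$ and $\sqrt{V_k}\le1/3$, then $B_k$ is positive definite, $s_k\neq0$, and $q_k\le6\omega_k$.*

*Proof.* By (3.4) and (3.5), $\|B_k-I\|\le\|E_k\|_F+t_k\le\frac13+\frac16=\frac12$, so $B_k$ is positive definite. Since $\|\nabla f(x_k)-x_k\|\le t_k\|x_k\|<\|x_k\|$, the gradient is nonzero, and so is $s_k$. The identity $x_{k+1}=(x_k-\nabla f(x_k))-(B_k-I)s_k$ gives

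$$\|x_{k+1}\|\le t_k\|x_k\|+(\theta_k+t_k)(\|x_k\|+\|x_{k+1}\|).$$

As $\theta_k+t_k\le\frac12$, we obtain $q_k\le2(\theta_k+2t_k)\le6\omega_k$. ∎

The second lemma concerns the update. It does not depend on how $s_k$ was computed.

**Lemma 2** *Assume* (A1)–(A4) *and* (3.3), *and put $\kappa=16+96\bar\phi$. Let $x_k,x_{k+1}$ be distinct points of $D$ with $\|x_{k+1}\|\le\|x_k\|$, and let $\sqrt{V_k}\le1/(5\kappa)$. Then* (2.2) *is well defined and*

$$\|E_{k+1}\|_F^2\le\|E_k\|_F^2-\theta_k^2+2t_k^2+\tfrac12\omega_k^2.$$

*Proof.* Let $u,z,b,d$ be the vectors $s_k$, $z_k$, $B_k^\sharp s_k$, $y_k^\sharp-G(0)s_k$, each divided by $\|s_k\|$. Then

$$z-u=(C(x_{k+1})-C(0))u+d,\qquad b-u=(C(x_{k+1})-C(0))u+E_ku. \tag{3.6}$$

By (3.4), $\|d\|\le t_k$, and both vectors in (3.6) have norm at most $2\omega_k\le\frac12$. Thus $u^Tz$ and $u^Tb$ lie in $[\frac12,\frac32]$. The update is therefore well defined, and it reads

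$$E_{k+1}-E_k=\frac{zz^T}{u^Tz}-\frac{bb^T}{u^Tb}+\phi_k(u^Tb)vv^T,\qquad v=\frac{z}{u^Tz}-\frac{b}{u^Tb}.$$

Since $v^Tu=0$, we get the secant condition in the form

$$E_{k+1}u=E_ku+z-b=d. \tag{3.7}$$

Let $P=I-uu^T$. Since $Pu=0$, we have $\|Pz\|,\|Pb\|\le2\omega_k$ and $\|Pv\|\le8\omega_k$. Hence

$$\|P(E_{k+1}-E_k)P\|_F\le2(2\omega_k)^2+2(2\omega_k)^2+\tfrac32\bar\phi(8\omega_k)^2=\kappa\omega_k^2. \tag{3.8}$$

In an orthonormal basis beginning with $u$, passing from a symmetric matrix $X$ to $PXP$ erases the first row and the first column, each of which has norm $\|Xu\|$. Thus

$$\|Xu\|^2\le\|X\|_F^2-\|PXP\|_F^2\le2\|Xu\|^2.$$

Apply the right inequality to $E_{k+1}$, using (3.7) and (3.8), and then the left inequality to $E_k$:

$$\begin{aligned}
\|E_{k+1}\|_F^2&\le(\|PE_kP\|_F+\kappa\omega_k^2)^2+2t_k^2\\
&\le\|E_k\|_F^2-\theta_k^2+2t_k^2+(2\kappa\|E_k\|_F+\kappa^2\omega_k^2)\,\omega_k^2.
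\end{aligned}$$

The last bracket is at most $\frac25+\frac1{25}<\frac12$. ∎

## 4. Local and Q-Superlinear Convergence

The following two statements contain Theorems 1 and 2 of [15].

**Theorem 1** *Assume* (A1)–(A4). *For every $\nu\in(0,1)$ there are $\varepsilon,\delta>0$ with the following property. If $A_0$ is symmetric and*

$$\|x_0-x_*\|\le\varepsilon,\qquad \|C(x_0)+A_0-\nabla^2f(x_*)\|_{F,M}\le\delta,$$

*then the iteration* (1.3), (2.2) *is well defined, stays in $D$, and satisfies $\|x_{k+1}-x_*\|\le\nu\|x_k-x_*\|$ at every step.*

*Proof.* After dividing $\nu$ by $\|M\|\|M^{-1}\|$, we may assume (3.3). Decreasing $\nu$ further, we may assume $\nu^p\le\frac12$. Choose $\varepsilon,\delta>0$ so that $D$ contains the ball $\|x\|\le\varepsilon$ and $\delta+3K\varepsilon^p\le\min(\nu/9,\ 1/(5\kappa))$. By (3.4) and (3.5), $\|E_0\|_F\le\delta+t_0$, so

$$\sqrt{V_0}\le\delta+3t_0\le\min\left(\frac\nu9,\ \frac1{5\kappa}\right). \tag{4.1}$$

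Suppose that $0<\|x_k\|\le\varepsilon$ and $V_k\le V_0$. Lemma 1 gives $q_k\le6\omega_k\le\nu$. Hence $\|x_{k+1}\|\le\|x_k\|\le\varepsilon$ and $4t_{k+1}^2\le t_k^2$. Lemma 2 now gives

$$V_{k+1}\le V_k-\theta_k^2-t_k^2+\tfrac12\omega_k^2\le V_k-\tfrac12\omega_k^2. \tag{4.2}$$

In particular $V_{k+1}\le V_0$, and the theorem follows by induction. ∎

**Theorem 2** *Under the hypotheses of Theorem 1, with $\varepsilon$ and $\delta$ as chosen there, $\sum_kq_k^2\le\nu^2$. In particular, $\{x_k\}$ either reaches $x_*$ in finitely many steps or converges to it q-superlinearly.*

*Proof.* With the variables and the reduced $\nu$ of the preceding proof, Lemma 1, (4.2) and (4.1) give

$$\sum_kq_k^2\le36\sum_k\omega_k^2\le72V_0\le\nu^2.$$

Returning to the original variables multiplies each $q_k$ by at most $\|M\|\|M^{-1}\|$, the factor by which $\nu$ was divided. ∎

As in [12], the arithmetic–geometric mean inequality turns this sum into an explicit rate:

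$$\|x_k-x_*\|=q_0\cdots q_{k-1}\|x_0-x_*\|\le\left(\frac{\nu}{\sqrt k}\right)^k\|x_0-x_*\|,\qquad k\ge1.$$

This is the form of the rates obtained in [9, 12] for the unstructured convex class.

## 5. Applications

We now recover the two applications given in [15]. In both proofs we shrink $D$ to a small ball about $x_*$, which allows us to assume $p\le1$. Constants implied by $O(\cdot)$ depend only on the problem.

The first application is the least squares problem $f(x)=\frac12\|r(x)\|^2$, where $r=(r_1,\dots,r_l)^T$ and $\nabla r=(\nabla r_1,\dots,\nabla r_l)$. As in [6, 15], take

$$C=\nabla r\nabla r^T,\qquad G=\sum_ir_i\nabla^2r_i,\qquad y_k^\sharp=(\nabla r(x_{k+1})-\nabla r(x_k))\,r(x_{k+1}).$$

**Theorem 3** *Let each $r_i$ be twice continuously differentiable, and assume* (3.1), (A2) *and* (A4). *Then the conclusions of Theorems 1 and 2 hold.*

*Proof.* The matrix $C$ is continuously differentiable, so (A1) holds after enlarging $\xi$. Consequently $G(x)-G(x_*)=O(\|x-x_*\|^p)$. With $x^\tau=x_k+\tau s_k$,

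$$y_k^\sharp-G(x_*)s_k=\int_0^1\Big[G(x^\tau)-G(x_*)+\sum_i\big(r_i(x_{k+1})-r_i(x^\tau)\big)\nabla^2r_i(x^\tau)\Big]s_k\,d\tau.$$

The bracket is $O(\sigma_k^p+\|s_k\|)=O(\sigma_k^p)$, which proves (A3). ∎

The second application is the minimization of $F(x)$ subject to $h(x)=0$, where $h:R^n\to R^m$. Let $x_*$ be a local solution with multiplier $\lambda_*$. For a fixed $\rho\ge0$ put

$$\ell(x,\lambda)=F(x)+\lambda^Th(x),\qquad f(x)=\ell(x,\lambda_*)+\tfrac\rho2\|h(x)\|^2,\qquad C=\rho\nabla h\nabla h^T.$$

Tapia's SQP method [14] computes $s_k$ and $\lambda_{k+1}$ from

$$B_ks_k+\nabla h(x_k)\lambda_{k+1}=-\nabla F(x_k)-\rho\nabla h(x_k)h(x_k),\qquad \nabla h(x_k)^Ts_k=-h(x_k), \tag{5.1}$$

and uses $y_k^\sharp=\nabla_x\ell(x_{k+1},\lambda_{k+1})-\nabla_x\ell(x_k,\lambda_{k+1})$.

**Theorem 4** *Let $F$ and each $h_i$ be twice continuously differentiable, with Hessians satisfying bounds of the form* (3.1). *Suppose that $\nabla h(x_*)$ has full column rank, that $\rho$ makes $\nabla^2f(x_*)$ positive definite, and that* (A4) *holds. Then the conclusions of Theorems 1 and 2 hold when the step is computed from* (5.1).

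*Proof.* The functions $f$ and $C$ satisfy (A1) and (A2), with $\nabla f(x_*)=0$ and $G(x_*)=\nabla_x^2\ell(x_*,\lambda_*)$. Normalize as in (3.3), multiplying $\nabla h$ by $M^{-1}$. The matrices

$$N(B,x)=\begin{pmatrix}B&\nabla h(x)\\ \nabla h(x)^T&0\end{pmatrix},\qquad B=B^T,\quad\|B-I\|\le\tfrac12,\quad x\in\overline D,$$

are nonsingular, and by compactness their inverses are uniformly bounded. Suppose that $0\ne x_k\in D$ and $\|B_k-I\|\le\frac12$, and put $\mu_k=\lambda_{k+1}-\lambda_*$. System (5.1) can be written in either of the forms

$$N(B_k,x_k)\binom{s_k}{\mu_k}=-\binom{\nabla f(x_k)}{h(x_k)},\qquad N(I,x_k)\binom{x_{k+1}}{\mu_k}=\binom{x_k-\nabla f(x_k)-(B_k-I)s_k}{\nabla h(x_k)^Tx_k-h(x_k)}.$$

The first form gives $\|s_k\|+\|\mu_k\|=O(\|x_k\|)$. If $x_{k+1}\in D$, integrating $\nabla_x^2\ell(\cdot,\lambda_{k+1})$ along the step yields

$$\|y_k^\sharp-G(0)s_k\|=O(\sigma_k^p+\|\mu_k\|)\|s_k\|=O(\sigma_k^p)\|s_k\|.$$

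Thus (3.4) holds at all such steps with a single constant $K$.

The second form shows that $s_k\ne0$, since otherwise $\|x_k\|=O(\|x_k\|^{1+p})$, which is impossible for small $D$. It also gives $q_k\le c\,\omega_k$ for a constant $c>0$. Since $\sqrt{V_k}\le\frac13$ implies $\|B_k-I\|\le\frac12$, Lemma 1 holds with $c$ in place of 6. Lemma 2 is unchanged, and the proofs in Section 4 apply with $\nu/(2c)$ in place of $\nu/9$. ∎

## 6. Conclusions

The convergence theorem of Yabe and Yamaki rests on two properties of the update: the secant condition (3.7) and the second-order bound (3.8). They give the single inequality (4.2), which both keeps the iteration near the solution and makes the error ratios square summable. The parameters $\phi_k$ enter only through $\kappa$. Their signs play no role, and every matrix $B_k$ used to compute a step is positive definite without any further restriction on them. As in [15], the result is local in both $x_0$ and $A_0$, and the neighborhoods obtained shrink as $\bar\phi$ grows.
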